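# Karush–Kuhn–Tucker Conditions for Almost Every Right-Hand Side in Lipschitz Semi-Infinite Problems: One Objective versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study problems with finitely many locally Lipschitz objectives and equality constraints, and with inequalities $g_j(x)\le b(j)$ indexed by a compact metric space. The $g_j$ are continuous in $j$ and locally Lipschitz in $x$, uniformly in $j$. We ask for which continuous $b$ the Karush–Kuhn–Tucker (KKT) condition holds with only the Clarke subdifferentials of the active constraints at the solution. For one objective and all $b$ outside a Haar null set, it holds at every local minimizer where the equalities have linearly independent subgradients. No qualification is imposed on the inequalities. For $m$ objectives, the exceptional objective values have zero $(m-1)$-dimensional measure. The exceptions cannot be removed: we construct a problem in $\mathbb R^3$ with two linear objectives, satisfying the Mangasarian–Fromovitz qualification everywhere, in which KKT fails at an efficient solution for a set of $b$ that is not Haar null. For Baire generic $b$, by contrast, that qualification suffices for any number of objectives.

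**Key words:** *semi-infinite programming, multiobjective optimization, Clarke subdifferential, Haar null set, generic optimality conditions*

**Mathematics Subject Classification:** *90C34, 90C29, 49J52, 28C20*

## 1 Introduction

A multiplier rule for a semi-infinite problem is most useful when it involves only the constraints that are active at the solution. Such rules are classical for smooth data [11] and for convex data [16]. For Lipschitz data, the known rules for an arbitrary family use limits of subgradients of nearby or nearly active constraints; see [8, Theorem 2.8.2] and [18, 19]. Rules with active indices only require an extra hypothesis, such as subsmoothness [22], equicontinuous subdifferentiability [18], or the Pshenichnyi–Levin–Valadier (PLV) property [13, 15].

Kanzi and Nobakhtian [14, Theorem 3.6] state an active-index KKT rule for multiobjective problems with mixed constraints, assuming a compact index set, upper semicontinuity, and a Mangasarian–Fromovitz qualification. Their argument uses the PLV inclusion [14, (3.2)]. That inclusion does not follow from the hypotheses, and the rule can fail. This suggests a question: *for how many right-hand sides is the rule true, and does the answer depend on the number of objectives?* We consider

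$$
\begin{array}{lll}
(\mathrm P_b)&\inf\big(f_1(x),\dots,f_m(x)\big)&\\
\text{s.t.}& g_j(x)\le b(j), & j\in J,\\
& h_t(x)=0,& t\in T,
\end{array}
$$

where $x\in\mathbb R^n$ and $b\in C(J)$. Except in Example 3.4, we assume:

**(A)** $J$ is a nonempty compact metric space and $T$ is finite. The $f_i$ and $h_t$ are locally Lipschitz. The map $(j,x)\mapsto g_j(x)$ is continuous, and on each ball the $g_j$ have a common Lipschitz constant.

Generic optimality conditions are known for finite smooth programs [21], for finite Lipschitz programs with inequality constraints [8, Section 6.4], for semialgebraic programs [4], and for sufficiently smooth semi-infinite programs [1]. In those settings the active-index form of the rule is automatic, and the issue is to obtain a constraint qualification. Under (A), the form of the rule is itself in doubt. To our knowledge, its generic validity has not been established before.

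In Section 2 we fix notation. Section 3 proves the rule for one objective and almost every $b$, provided the equalities have independent subgradients. It also bounds the exceptional set for several objectives, and shows that continuity in $j$ cannot be weakened to upper semicontinuity. Section 4 treats Baire generic $b$ under the Mangasarian–Fromovitz qualification. Section 5 shows that the almost-everywhere result fails for two linear objectives.

## 2 Notations and Preliminaries

We write $\varphi^\circ(x;d)$ and $\partial^c\varphi(x)$ for the Clarke directional derivative and subdifferential. We put $a_+=\max\{a,0\}$, $f=(f_1,\dots,f_m)$ and $\mathbf 1=(1,\dots,1)$. The support function of a compact set $D$ is $s_D$. A ball or polytope is *rational* if its center and radius, or its vertices, are rational. Set

$$
X=\{x\mid h_t(x)=0\ \ \forall t\in T\},\qquad G_b(x)=\max_{j\in J}\big(g_j(x)-b(j)\big),\qquad J_b(x)=\{j\mid g_j(x)=b(j)\}.
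$$

**Theorem 2.1** ([8, Chapter 2 and Theorem 6.1.1]). *Let all functions be locally Lipschitz.*

(i) *The map $\partial^c\varphi$ is upper semicontinuous with nonempty compact convex values, and $\varphi(x')-\varphi(x)\in\langle\partial^c\varphi(y),x'-x\rangle$ for some $y\in[x,x']$.*

(ii) *$\partial^c(\varphi_1+\varphi_2)\subseteq\partial^c\varphi_1+\partial^c\varphi_2$, and $\partial^c\max_i\varphi_i\subseteq \operatorname{conv}\bigcup_i\partial^c\varphi_i$ for a finite family.*

(iii) *If $x$ locally minimizes $\varphi$ on $X\cap\{G\le0\}$, then*
$$0\in\lambda\partial^c\varphi(x)+\mu\partial^cG(x)+\sum_t\gamma_t\partial^ch_t(x)$$
*for some $(\lambda,\mu,\gamma)\ne0$ with $\lambda,\mu\ge0$ and $\mu G(x)=0$.*

A feasible point $\hat x$ is *weakly efficient* if no feasible $x$ has $f_i(x)<f_i(\hat x)$ for all $i$. It is *locally weakly efficient* if no such $x$ lies near $\hat x$.

**Definition 2.2.** A feasible point $\hat x$ is a *KKT point* of $(\mathrm P_b)$ if
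$$
0\in\sum_{i=1}^m\alpha_i\partial^cf_i(\hat x)+\sum_{j\in J_b(\hat x)}\beta_j\partial^cg_j(\hat x)+\sum_{t\in T}\gamma_t\partial^ch_t(\hat x),
$$
where $\alpha_i,\beta_j\ge0$, $\sum_i\alpha_i=1$, $\gamma_t\in\mathbb R$, and finitely many $\beta_j$ are nonzero.

**Definition 2.3.** Condition (LI) holds at $\hat x$ if $0\in\sum_t\gamma_t\partial^ch_t(\hat x)$ implies $\gamma=0$. Condition (MFCQ) holds if, in addition, some direction $d$ satisfies $g_j^\circ(\hat x;d)<0$ for all $j\in J_b(\hat x)$, and $\langle\xi,d\rangle=0$ for all $\xi\in\bigcup_t\partial^ch_t(\hat x)$.

**Remark 2.4.** In [14] the last requirement is replaced by $h_t^\circ(\hat x;d)=0$. The two versions agree when $T=\emptyset$, as in Example 3.4 and Section 5. In general the weaker one is insufficient. For $f=x_1$, $g=x_1-x_2+x_1^2$, $b=0$ and $h=-|x_1|-x_2$, it holds at the origin with $d=(-1,1)$. The origin is the only feasible point, and it is not a KKT point.

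**Definition 2.5** ([7, 12]). A subset of $C(J)$ is *Haar null* if it lies in a Borel set all of whose translates are null for some Borel probability measure on $C(J)$. "Almost every $b$" means every $b$ outside a Haar null set.

Countable unions of Haar null sets are Haar null, and their complements are dense [2, Chapter 6].

For a rational open ball $U$ and a rational polytope $D\subseteq\mathbb R^n$, define
$$
\rho_{U,D}(j)=\sup_{x,x'\in U}\big[g_j(x')-g_j(x)-s_D(x'-x)\big].
$$
By (A), this is a continuous nonnegative function on $J$. If $\rho_{U,D}(j)=0$, then $\partial^cg_j(x)\subseteq D$ for $x\in U$. Conversely, Theorem 2.1(i) gives
$$
\partial^cg_j(x)\subseteq\operatorname{int}D\ \Longrightarrow\ \rho_{U,D}(j)=0\ \text{ for all sufficiently small }U\ni x. \tag{2.1}
$$

## 3 Necessary Conditions for Almost Every Right-Hand Side

**Lemma 3.1.** *For almost every $b$, each $x$ with $G_b(x)\le0$ has at most $n$ active indices.*

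*Proof.* Fix a rational closed ball $Q$ and pairwise disjoint closed balls $B_0,\dots,B_n\subseteq J$, with rational radii and centers in a countable dense set. Put
$$M_b(x)=\Big(\max_{j\in B_l}\big(g_j(x)-b(j)\big)\Big)_{l=0}^n.$$
It suffices to show that the closed set $E=\{b\mid 0\in M_b(Q)\}$ is Haar null.

Choose $\varphi_l\in C(J)$ equal to $1$ on $B_l$ and to $0$ on the other balls. Then $b+\sum_lz_l\varphi_l\in E$ only if $z\in M_b(Q)$. This Lipschitz image of $Q$ is null in $\mathbb R^{n+1}$. The law of $\sum_lz_l\varphi_l$, with $z$ uniform on a cube, is therefore the required measure. □

The next lemma uses Gaussian smoothing, in the spirit of the differentiability theory of Lipschitz maps on separable spaces [2, Chapter 6]. That theory does not apply directly, because the directions $w_{r,\theta}/r$ below have no uniformly convergent subsequence as $r\downarrow0$.

Fix $C>0$ and $R\ge2$. Let $\chi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be affine in between. Put
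$$
w_{r,\theta}(\tau)=\min\{\tau,Cr\}\,\chi(\tau/\theta),\qquad \tau\in[0,R],\quad \theta\in\Theta:=\{1,\tfrac12,\tfrac13,\dots\}.
$$

**Lemma 3.2.** *Let $\Psi:C[0,R]\to\mathbb R$ be $L$-Lipschitz and nonincreasing for the pointwise order, and let $W$ be a standard Brownian motion on $[0,R]$. Then almost surely*
$$
\inf_{\theta\in\Theta}\ \liminf_{r\downarrow0}\frac{\Psi(W)-\Psi(W+w_{r,\theta})}{r}=0 .
$$

*Proof.* Let $H$ be the space of absolutely continuous $w$ with $w(0)=0$ and $\|w\|_H^2=\int w'^2<\infty$. By the Cameron–Martin formula [3, Section 2.4], the limit
$$
\ell(w)=\lim_{\varepsilon\downarrow0}\frac{\mathbb E[\Psi(W)-\Psi(W+\varepsilon w)]}{\varepsilon}=-\mathbb E\Big[\Psi(W)\int w'\,dW\Big]
$$
exists and is linear on $H$. It is nonnegative for $w\ge0$, and $|\ell(w)|\le L\|w\|_\infty$. By the Riesz theorem, $\ell(w)=\int w\,d\nu$ for a finite positive measure $\nu$ on the half-open interval $(0,R]$.

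The same formula and Pinsker's inequality show that the laws of $W$ and $W+w$ are within $\|w\|_H$ in total variation. Let $w\ge0$ and put $\Delta(\omega)=\Psi(\omega)-\Psi(\omega+w/N)$, so that $0\le\Delta\le L\|w\|_\infty/N$. Then
$$
\mathbb E[\Psi(W)-\Psi(W+w)]=\sum_{l=0}^{N-1}\mathbb E\,\Delta(W+lw/N)\le N\,\mathbb E\,\Delta(W)+L\|w\|_\infty\|w\|_H .
$$
As $N\to\infty$, the first term on the right tends to $\ell(w)$.

For $Cr<\theta$ we have $\|w_{r,\theta}\|_H^2=Cr+C^2r^2/\theta$ and $\ell(w_{r,\theta})\le Cr\,\nu((0,2\theta])$. By Fatou's lemma, the expectation of the lower limit in the statement is at most $C\nu((0,2\theta])$. This tends to $0$ with $\theta$. □

**Theorem 3.3.** *Assume (A). Let $N_b$ be the set of locally weakly efficient solutions of $(\mathrm P_b)$ that satisfy (LI) and are not KKT points. For almost every $b$, the set $f(N_b)$ has zero $(m-1)$-dimensional Hausdorff measure.*

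*In particular, if $m=1$, then for almost every $b$ every local minimizer satisfying (LI) is a KKT point.*

*Proof.* Fix a rational closed ball $Q$ meeting $X$. Let $C>0$ be a common Lipschitz constant of the $g_j$ on $Q$. For $z\in\mathbb R^m$ and $L\in\mathbb N$, put $f_z=\max_i(f_i-z_i)$ and
$$
v(b,z)=\inf\{f_z(x)\mid x\in X\cap Q,\ G_b(x)\le0\},\qquad
\Phi_L(b,z)=\min_{X\cap Q}\big[f_z+L(G_b)_+\big].
$$
Then $v$ is lower semicontinuous, $\Phi_L$ is continuous, and $\Phi_L\le v$. As a function of $b$, $\Phi_L$ is $L$-Lipschitz and nonincreasing.

Call a Borel set $E\subseteq C(J)\times\mathbb R^m$ *negligible* if one probability measure annihilates all translates of all the sections $\{b\mid(b,z)\in E\}$. By Fubini's theorem, $\{z\mid(b,z)\in E\}$ is then Lebesgue null for almost every $b$.

*Step 1: exact penalization.* The set
$$E_0=\{(b,z)\mid \Phi_L(b,z)<v(b,z)<\infty\ \text{ for all }L\}$$
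is negligible. This is Clarke's calmness argument [8, Section 6.4]. The monotone function $c\mapsto v(b+c,z)$ is differentiable at almost every real $c$ where it is finite. Suppose it is differentiable at $0$. Since $f_z$ is bounded on $Q$, there is $L$ with $v(b+c,z)\ge v(b,z)-Lc$ for all $c\ge0$. Taking $c=G_b(x)_+$ gives $\Phi_L(b,z)=v(b,z)$. A uniformly distributed constant in $[0,1]$ thus provides the required measure.

*Step 2: further negligible sets.* Fix $L$, a rational open ball $U\subseteq Q$, and a rational polytope $D\ni0$. Write $\rho=\rho_{U,D}$ and take $R=2+\max\rho$. Let $E_{L,U,D}$ be the Borel set of pairs $(b,z)$ with
$$
\inf_{\theta\in\Theta}\ \liminf_{r\downarrow0}\frac{\Phi_L(b,z)-\Phi_L(b+w_{r,\theta}\circ\rho,z)}{r}>0 .
$$
Apply Lemma 3.2 to $\Psi(\omega)=\Phi_L(b+\omega\circ\rho,z)$. It shows that $E_{L,U,D}$ is negligible, with the law of $W\circ\rho$ as the measure.

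*Step 3: the multiplier rule.* Suppose that $b$ satisfies Lemma 3.1 and that $(b,z)$ lies in none of these countably many sets. Let $\hat x\in\operatorname{int}Q$ be any point attaining $v(b,z)$ at which (LI) holds. We show that $\hat x$ is a KKT point.

Choose $L$ with $\Phi_L(b,z)=f_z(\hat x)$. Since $J_b(\hat x)$ is finite, the set
$$D_0=\operatorname{conv}\Big(\{0\}\cup\bigcup_{j\in J_b(\hat x)}\partial^cg_j(\hat x)\Big)$$
is compact. Let $D$ be a rational polytope with $D_0\subseteq\operatorname{int}D$. By (2.1), there is a rational ball $U$ with $\hat x\in U\subseteq Q$ such that $\rho=\rho_{U,D}$ vanishes on $J_b(\hat x)$.

Put $\varphi(x)=f_z(x)+Ls_D(x-\hat x)$. Let $x_r$ minimize $\varphi$ on $\{x\in X\mid |x-\hat x|\le r\}$, and fix $\theta\in\Theta$. The compact set $\{\rho\ge\theta\}$ contains no active index, so $g_j(x_r)<b(j)$ on that set for all small $r$. If $\rho(j)<\theta$ and $r$ is small, then $s_D\ge0$ gives
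$$
g_j(x_r)-b(j)\le g_j(x_r)-g_j(\hat x)\le s_D(x_r-\hat x)+\min\{\rho(j),Cr\}.
$$
The last term equals $w_{r,\theta}(\rho(j))$. Hence, for all small $r$,
$$
\Phi_L(b+w_{r,\theta}\circ\rho,z)\le\varphi(x_r),\qquad \Phi_L(b,z)=\varphi(\hat x).
$$
The points $x_r$ do not depend on $\theta$, and $(b,z)\notin E_{L,U,D}$. Therefore there are $r_k\downarrow0$ and $\varepsilon_k\downarrow0$ with $\varphi(\hat x)-\varphi(x_{r_k})\le\varepsilon_kr_k$.

Ekeland's principle [9] gives $y_k\in X$ with $|y_k-\hat x|\le r_k/2$ that locally minimize $\varphi+2\varepsilon_k|\cdot-y_k|$ on $X$. Apply Theorem 2.1(iii), normalize the multipliers, and pass to the limit. We obtain
$$
0\in\lambda\big(\partial^cf_z(\hat x)+LD\big)+\sum_t\gamma_t\partial^ch_t(\hat x),\qquad \lambda\ge0,\quad\lambda+|\gamma|=1.
$$
Letting $D$ tend to $D_0$ gives the same relation with $D_0$ in place of $D$. By (LI), $\lambda>0$. Division by $\lambda$ and Theorem 2.1(ii) yield the KKT condition.

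*Step 4: the exceptional values.* Let $\Sigma$ be the set of values $f(\hat x)$, where $\hat x\in N_b\cap\operatorname{int}Q$ is weakly efficient among the feasible points of $Q$. Such a point attains $v(b,z)$ for every $z\in f(\hat x)+\mathbb R\mathbf 1$. By Steps 1–3, $\Sigma+\mathbb R\mathbf 1$ is Lebesgue null for almost every $b$. For $m=1$ this forces $\Sigma=\emptyset$.

For $m\ge2$, the orthogonal projection $\pi(\Sigma)$ is null in $\mathbf 1^\perp$. A difference $y$ of two points of $\Sigma$ satisfies $\min_iy_i\le0\le\max_iy_i$, so $\|y\|_\infty\le2|\pi y|$. Thus $\Sigma$ is a Lipschitz image of $\pi(\Sigma)$. Finally, $f(N_b)$ is the union of these sets over the countably many balls $Q$. □

Continuity in $j$ cannot be replaced by the upper semicontinuity assumed in [14].

**Example 3.4.** Let $J=\{0,1\}^{\mathbb N}$, with a compatible metric $d$. Put $c(j)=2^{-k}$ if $j$ has exactly $k\ge1$ ones, $c(j)=0$ if it has infinitely many, and $c(0)=+\infty$. In $\mathbb R^2$, minimize $y-t/4$ subject to
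$$g_j(t,y):=\min\{t_+,c(j)\}-y\le b(j).$$
The $g_j$ are jointly upper semicontinuous and uniformly Lipschitz. Condition (MFCQ) holds everywhere, with direction $(0,1)$.

Let $\mathcal K\subseteq C(J)$ be compact, and let $\omega$ be a continuous common modulus of continuity for $\mathcal K$. Choose $j^*$ with infinitely many ones. For $k\ge0$, let $j^k$ retain only its first $k$ ones, and put $d_k=d(j^k,j^*)$. If the ones are sparse enough, then $2\omega(d_k)+d_k\le2^{-k-2}$ for all $k$. Define
$$b_0(j)=\omega(d(j,j^*))+d(j,j^*).$$

For $b\in b_0+\mathcal K$, the index $j^*$ is the only minimizer of $b$, and $b(j^k)-b(j^*)\le2^{-k-2}$. Constraint $j^k$ implies $y\ge-b(j^*)+t/2$ for $2^{-k-1}\le t\le c(j^k)$. These ranges cover all $t>0$, and constraint $j^*$ gives $y\ge-b(j^*)$ for every $t$. Hence $(0,-b(j^*))$ is a global minimizer. Its only active constraint is $g_{j^*}=-y$, so it is not a KKT point.

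The set of bad right-hand sides thus contains a translate of every compact set. Every Borel probability measure on $C(J)$ charges a compact set, so this set is not Haar null.

## 4 Necessary Conditions for Generic Right-Hand Sides

In the sense of category, no solutions have to be excepted. The proof is related to Fort's theorem on points of continuity [10]: irregular indices form a meager set, and a generic $b$ never activates them.

**Theorem 4.1.** *Assume (A). For every $b$ in a dense $G_\delta$ subset of $C(J)$ and every $x\in\mathbb R^n$,*
$$
\partial^cG_b(x)\subseteq\operatorname{conv}\bigcup_{j\in J^*(x)}\partial^cg_j(x),\qquad J^*(x):=\{j\mid g_j(x)-b(j)=G_b(x)\}. \tag{4.1}
$$
*For these $b$, every locally weakly efficient solution satisfying (MFCQ) is a KKT point.*

*Proof.* Let $F$ be the boundary in $J$ of a set $\{\rho_{U,D}=0\}$. It is closed and nowhere dense. For a rational closed ball $Q$, the set of $b$ such that $J^*(x)\cap F=\emptyset$ for all $x\in Q$ is open, by compactness.

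This set is also dense. Given $b$ and $\varepsilon>0$, choose a finite set $A\subseteq J\setminus F$ such that each function $g_j-b(j)$ is uniformly within $\varepsilon/2$ on $Q$ of one with index in $A$. Take a continuous $\varphi:J\to[0,1]$ equal to $1$ on $A$ and to $0$ on $F$. Then $b-\varepsilon\varphi$ belongs to the set.

Let $b$ lie in all these countably many open dense sets, and fix $x$. By (2.1), if $j\in J^*(x)$ and $\partial^cg_j(x)\subseteq\operatorname{int}D$, then
$$
\rho_{U,D}\ \text{vanishes on a neighborhood of }j,\ \text{for some }U\ni x. \tag{4.2}
$$
It follows that $j\mapsto\partial^cg_j(x)$ is upper semicontinuous on $J^*(x)$. The union $B$ in (4.1) is therefore compact.

Let $D$ be a rational polytope with $B\subseteq\operatorname{int}D$. Cover $J^*(x)$ by finitely many neighborhoods from (4.2). They also cover $J^*(x'')$ for $x''$ near $x$. Hence
$$G_b(x'')-G_b(x')\le s_D(x''-x')\quad\text{for }x',x''\text{ near }x,$$
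and so $\partial^cG_b(x)\subseteq D$. Intersecting over $D$ proves (4.1).

A locally weakly efficient $\hat x$ locally minimizes $\max_i(f_i-f_i(\hat x))$ on the feasible set. Apply Theorem 2.1(iii) and (4.1). If $\lambda=0$, pairing with the direction in (MFCQ) gives $\mu=0$, and then (LI) gives $\gamma=0$. Hence $\lambda>0$. □

## 5 Failure with Two Objectives

**Theorem 5.1.** *There are a compact set $J\subseteq\mathbb R$ and functions $g_j(t,s,y)$ on $\mathbb R^3$, satisfying (A), with the following properties. Take $T=\emptyset$ and*
$$f_1=y-t/4+3s,\qquad f_2=y-t/4-3s.$$

(i) *For every $b$, (MFCQ) holds at every feasible point.*

(ii) *For a set of $b$ that is not Haar null, $(\mathrm P_b)$ has a feasible point $\hat x$ that is not a KKT point, although*
$$\max_{i=1,2}\big(f_i(x)-f_i(\hat x)\big)>0\quad\text{for every feasible }x\ne\hat x.$$

In the construction, infinitely many inactive constraints obstruct descent in $t$, each on its own range of scales. We place them within the required tiny distance of activity by adjusting $s$. The second objective allows a solution to occur at the resulting value of $s$.

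**The constraints.** For $k\ge1$ and $c=1/2000$, put
$$
\theta_k=4^k,\quad H_k=\lceil4^k/k\rceil,\quad\delta_k=\frac{c}{k4^k},\quad P_k=k^{-1/2},\quad\Lambda_k=\{0,1\}^{H_k}.
$$
For $\lambda\in\Lambda_k$, let $a_{k,\lambda}$ be the $P_k$-periodic function equal to
$$\lambda_\nu\,\delta_k\sin(2\pi H_ks/P_k)$$
on the $\nu$-th of the $H_k$ equal subintervals of $[0,P_k]$. Its Lipschitz constant is at most $4\pi ck^{-3/2}$. These constants sum to less than $1/32$.

Let $J=\prod_{k\ge1}\big(\Lambda_k\times\{0,1,-1\}\big)$. This is a Cantor space, so we may identify it with a compact subset of $\mathbb R$. For $j=(\lambda^k,o_k)_{k\ge1}$, call $o_k$ the *flag* at *level* $k$, and define
$$
a_j(s)=\sum_ka_{k,\lambda^k}(s),\qquad
q_j(t,s)=\max_k|o_k|\operatorname{dist}\big(t+o_ks,\,2^{1-k}\mathbb Z\big),
$$
$$
g_j(t,s,y)=a_j(s)+q_j(t,s)+t_+-y .
$$
The $g_j$ are uniformly Lipschitz, and they are continuous in $j$ uniformly on $\mathbb R^3$. The direction $(0,0,1)$ verifies (i).

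To prove (ii), we first show that the maximizing index can be forced to vary with $s$. We use the random variables of the nested logit model [6, 17], which are closely related to Ruelle's cascades [20].

For $w\in\Lambda=\Lambda_{k_0}\times\dots\times\Lambda_{k_1}$, write $a_w=\sum_{k=k_0}^{k_1}a_{k,w_k}$. A *strict winner* on an interval $I$, for a finite family of functions of $s$, is a member that exceeds all the others at some point of $I$.

**Lemma 5.2.** *For each $k_0$ and $\varepsilon>0$, there are $k_1$ and a random function $\zeta:\Lambda\to\mathbb R$ with the following property. For every $u:\Lambda\to\mathbb R$ with $\max u-\min u\le1$ and every interval $I$ of length at least $P_{k_0}$, the family*
$$\{u(w)+\zeta(w)+a_w(\cdot)\}_{w\in\Lambda}$$
*has at least two strict winners on $I$ with probability at least $1-\varepsilon$.*

*Proof. Step 1: the random function.* Let $w|k$ be the initial segment of $w$ ending at level $k$, with $w|(k_0-1)=\emptyset$. Put $V(w)=u(w)$ on $\Lambda$. For a segment $v$ ending at level $k-1$, define recursively
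$$
V(v)=\theta_k^{-1}\log\sum_{\lambda\in\Lambda_k}e^{\theta_kV(v\lambda)}.
$$
Set
$$p_k(w)=e^{\theta_k(V(w|k)-V(w|k-1))},\qquad \pi_u(w)=\prod_kp_k(w).$$
Thus $\pi_u$ is a probability on $\Lambda$, with successive conditional probabilities $p_k$.

Attach independent random variables to the segments as follows. To each $w\in\Lambda$ attach $Y_w/\theta_{k_1}$, where $Y_w$ is standard Gumbel. To each segment $v$ ending at a level $k\in[k_0,k_1)$ attach $(\log S_v)/\theta_{k+1}$, where $S_v>0$ has Laplace transform $\exp(-x^{1/4})$. Let $\zeta(w)$ be the sum of the variables attached to the segments of $w$.

We use two elementary facts about independent standard Gumbel variables. First, $\max_\lambda(V_\lambda+Y_\lambda/\theta)$ has the law of $\theta^{-1}\log\sum_\lambda e^{\theta V_\lambda}+Y/\theta$. It is independent of the maximizer, whose law is proportional to $e^{\theta V_\lambda}$. Second, $(Y+\log S_v)/\theta_{k+1}$ has the law of $Y/\theta_k$. Backward induction on the level now shows that, for every function $u$, the maximizer of $u+\zeta$ is almost surely unique and has law $\pi_u$.

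*Step 2: the probability of a single winner.* Let $S\subseteq I$ be a finite set containing, modulo $P_k$, every extremum point of $\sin(2\pi H_ks/P_k)$, for each $k_0\le k\le k_1$. Almost surely the maximizer of $u+\zeta+a_\cdot(s)$ is unique at each $s\in S$. If $w'$ first differs from $w$ at level $k$, then some $s\in S$ satisfies
$$
a_{w'}(s)-a_w(s)\ge\delta_k-\sum_{l>k}\delta_l>\delta_k/2 .
$$
Define $\kappa_w(w')=\delta_k/2$ for such $w'$, and $\kappa_w(w)=0$. If $w$ is the only strict winner on $I$, then $w$ maximizes $u+\kappa_w+\zeta$. The probability of failure is therefore at most $\sum_w\pi_{u+\kappa_w}(w)$.

Fix $w$, and let $\Delta_k\ge0$ be the increase of $V(w|k)$ when $u$ is replaced by $u+\kappa_w$. Then $\Delta_{k_1}=0$ and
$$
e^{\theta_k\Delta_{k-1}}=p_ke^{\theta_k\Delta_k}+(1-p_k)e^{\theta_k\delta_k/2}.
$$
By convexity, $\Delta_{k-1}\ge(1-p_k)\delta_k/2$. Summation by parts gives
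$$
\log\frac{\pi_{u+\kappa_w}(w)}{\pi_u(w)}=\sum_k\theta_k(\Delta_k-\Delta_{k-1})\le-\frac34\sum_k\theta_k\Delta_{k-1}\le-\frac{3c}8\sum_k\frac{1-p_k}k .
$$
Writing $\mathbb E$ for expectation under $\pi_u$, the probability of failure is at most
$$
\mathbb E\exp\Big(-\frac{3c}8\sum_{k=k_0}^{k_1}\frac{1-p_k}k\Big). \tag{5.1}
$$

*Step 3: an entropy estimate.* We have
$$\sum_k\theta_k^{-1}\log p_k(w)=u(w)-V(\emptyset),\qquad V(\emptyset)\ge\min u+\sum_k\theta_k^{-1}\log|\Lambda_k|.$$
Hence $\sum_k\theta_k^{-1}\mathbb E\log(|\Lambda_k|p_k)\le1$.

A probability vector $(p_\lambda)$ on $N$ points has entropy at most $\log2+(1-\max p)\log N$. Since $\sum_\lambda p_\lambda^2\le\max p$, it follows that
$$\Big(\sum_\lambda p_\lambda^2\Big)\log N\le\sum_\lambda p_\lambda\log(Np_\lambda)+\log2.$$
Apply this conditionally on $w|(k-1)$, and use $1/k\le H_k/\theta_k$. We get
$$
\mathbb E\sum_k\frac{p_k}k\le\frac1{\log2}+\sum_k\theta_k^{-1}<2 .
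$$
By Markov's inequality, (5.1) is at most
$$\frac\varepsilon2+\exp\Big(-\frac{3c}8\Big(\sum_{k=k_0}^{k_1}\frac1k-\frac4\varepsilon\Big)\Big).$$
This is less than $\varepsilon$ for large $k_1$, independently of $u$ and $I$. □

Now fix a Borel probability measure $\mu$ carried by a compact set $\mathcal K\subseteq C(J)$. Define
$$
\omega_k=\sum_{l\ge k}\delta_l+\sup\{|u(j)-u(j')|\mid u\in\mathcal K,\ j\text{ and }j'\text{ agree below level }k\}.
$$
Then $\omega_k\to0$. Finite words are identified with elements of $J$ by padding with zeros.

A *table* $(A,\varphi)$ is a nonempty finite set $A$ of words of equal length, with all flags zero, together with a function $\varphi:A\to\mathbb R$. Given $u\in\mathcal K$, its *scores* are
$$R(w,s)=u(w)+\varphi(w)+a_w(s).$$
A table $(A',\varphi')$ is an *$r$-refinement* of $(A,\varphi)$ if $A$ is exactly the set of initial segments of the relevant length of the words in $A'$, and $|\varphi'(w')-\varphi(w)|\le r$ whenever $w'$ extends $w$.

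**Lemma 5.3.** *Let a table, a finite family $\mathcal I$ of nondegenerate subintervals of $[0,1]$, numbers $r,\varepsilon>0$, and $N\in\mathbb N$ be given. There is an $r$-refinement whose scores have at least $N$ strict winners on every $I\in\mathcal I$, for all $u$ outside a set of $\mu$-measure at most $\varepsilon$.*

*Proof.* For $N=1$, add independent uniform variables in $[-r,r]$ to the values of $\varphi$. For each $u$, the maximizer at the midpoint of each interval is almost surely unique. Fubini's theorem provides a deterministic choice.

To pass from $N$ to $2N$, take an $r/2$-refinement $(A,\varphi)$ for $N$ and $\varepsilon/3$. Choose $r'>0$ so small that the following holds outside a further set of measure $\varepsilon/3$. For each $I\in\mathcal I$ there are $N$ words, each of which exceeds all the others by more than $r'$ throughout some interval of the grid $r'\mathbb Z$ contained in $I$.

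Choose $k_0$ beyond the length of the words, with $4\omega_{k_0}\le\min\{r,r',1\}$ and $P_{k_0}\le r'$. Apply Lemma 5.2 to the functions $w\mapsto u(v0\cdots0w)$, for $v\in A$, and to the grid intervals in $[0,1]$. Here the added flags are zero. There are finitely many pairs of a word $v$ and a grid interval. A union bound and Fubini's theorem therefore give $k_1$ and a deterministic $\zeta$ that work for all pairs, outside a set of measure $\varepsilon/3$.

Replace $\zeta$ by $\bar\zeta=\max\{\zeta-\max\zeta,-2\omega_{k_0}\}$. This changes no maximizer, because the rest of the score varies by at most $\omega_{k_0}$ among the extensions of a given $v$. Put
$$\varphi'(v0\cdots0w)=\varphi(v)+\bar\zeta(w).$$
On extension, each score changes by an amount in $[-3\omega_{k_0},\omega_{k_0}]$. Each of the $N$ old winners therefore gives two new winners on its grid interval. □

*Proof of Theorem 5.1(ii).* We shall find $b_0$ such that $b=b_0-u$ has the stated property for a set of $u$ of $\mu$-measure at least $1/2$. This suffices, because any Borel probability measure on $C(J)$ can be reflected and then conditioned on a compact set of positive measure.

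*Step 1: construction of $b_0$.* Start with the table $A_0$ consisting of the empty word, with value $0$. Put $\eta_0=1$, $\sigma_0=0$, and $\sigma_i=(-1)^i$ for $i\ge1$.

At stage $i\ge1$, let $\mathcal I_i$ consist of the intervals of the grid $(\eta_{i-1}/600)\mathbb Z$ in $[0,1]$. Apply Lemma 5.3 to $A_{i-1}$, with $r=2^{-i}\min\{1,r_1,\dots,r_{i-1}\}$, large $N$ and small $\varepsilon$. Color the resulting words independently red or blue, with equal probabilities. A given set of $N$ winners is monochromatic with probability $2^{1-N}$.

By Fubini's theorem, we can fix a coloring and a number $r_i\in(0,1/i]$ such that, outside a set of measure $2^{-i-1}$,
$$
\text{on every }I\in\mathcal I_i,\ \text{each color has a word that somewhere exceeds all the others by }4r_i. \tag{5.2}
$$
Choose $\ell_i$ beyond the length of the words, so that
$$
\omega_{\ell_i}\le r_i,\qquad\eta_i:=2^{-\ell_i}\le\min\{r_i,\eta_{i-1}/600\}.
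$$
Let $A_i$ consist of the blue words, padded with zeros to length $\ell_i$. Let $Z_i\subseteq J$ consist of the red words, padded with zeros except for the single flag $\sigma_i$ at level $\ell_i$. Both inherit the values of $\varphi$.

Let $Z_\infty$ be the set of indices that have an initial segment in every $A_i$. These indices have no nonzero flag. The set $Z=Z_\infty\cup\bigcup_iZ_i$ is closed. Extend $\varphi$ to $Z_\infty$ by taking limits along initial segments. After stage $i$ its values change by at most $r_i$ in total, so $\varphi$ is continuous on $Z$. Extend it continuously to $J$.

The functions $j\mapsto u(j)+\varphi(j)+g_j(x)$, for $u\in\mathcal K$ and $x\in\mathbb R^3$, are equicontinuous. Choose a continuous $\Omega$ with $\Omega(0)=0$ that strictly exceeds their common modulus of continuity at positive arguments. Put
$$
b_0(j)=-\varphi(j)+\Omega(\operatorname{dist}(j,Z)).
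$$
For $b=b_0-u$, every maximizer of $g_j(x)-b(j)$ lies in $Z$. With $R(j,s)=u(j)+\varphi(j)+a_j(s)$, the feasible set is therefore
$$
y\ge\Gamma(t,s):=t_++\max_{j\in Z}\big[R(j,s)+q_j(t,s)\big].
$$
The function $\Gamma$ is $2$-Lipschitz in $s$.

From now on, fix $u$ satisfying (5.2) for all $i$. The set of such $u$ has measure at least $1/2$.

*Step 2: oscillating gaps.* Define
$$
F_i(s)=\max_{j\in Z_i}R(j,s),\qquad U_i(s)=\max_{j\in Z\setminus(Z_1\cup\dots\cup Z_i)}R(j,s),\qquad D_i=U_i-F_i .
$$
Then $U_{i-1}=\max\{F_i,U_i\}$, and $D_i$ is $1/16$-Lipschitz. The function $F_i$ is within $r_i$ of the best red score at stage $i$, and $U_i$ is within $2r_i$ of the best blue score. By (5.2) and the intermediate value theorem,
$$
D_i\ \text{takes the value }3\eta_i/8\ \text{on every subinterval of }[0,1]\text{ of length }\eta_{i-1}/300. \tag{5.3}
$$

*Step 3: choice of the point.* Put $I_0=[0,1/100]$ and $t_0(s)=0$. We construct nested closed intervals $I_i$ of length $\eta_i/100$, and integers $n_i$, such that the functions
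$$t_i(s)=2\eta_in_i-\sigma_is+D_i(s)$$
satisfy, on $I_i$,
$$
\eta_i/4\le D_i\le\eta_i/2,\qquad 0<t_{i-1}-t_i\le5\eta_i/64 . \tag{5.4}
$$

By (5.3), some $s_0$ in the middle third of $I_{i-1}$ has $D_i(s_0)=3\eta_i/8$. The interval $[s_0-2\eta_i,s_0+2\eta_i]$ lies in $I_{i-1}$, and the first condition in (5.4) holds on it.

The function $\psi(s)=t_{i-1}(s)+\sigma_is-D_i(s)$ is the sum of $(\sigma_i-\sigma_{i-1})s$ and a $1/8$-Lipschitz function. Its difference quotients therefore lie between $7/8$ and $17/8$ in absolute value. Its range over $|s-s_0|\le3\eta_i/2$ has length greater than $2\eta_i$. Hence some $s_1$ in this interval satisfies
$$\psi(s_1)=2\eta_in_i+\eta_i/16$$
for an integer $n_i$. Take $I_i$ centered at $s_1$. On it, $t_{i-1}-t_i=\psi-2\eta_in_i$ differs from $\eta_i/16$ by less than $\eta_i/64$. This proves (5.4).

Let $\hat s$ be the common point of the $I_i$, and put $\hat t=\lim_it_i(\hat s)$ and $\hat y=U_0(\hat s)$. Since $D_i(\hat s)>0$, we have $U_i(\hat s)=\hat y$ for all $i$. By compactness, this maximum is attained in $Z_\infty$. Moreover,
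$$
0<e_i:=t_i(\hat s)-\hat t\le\eta_{i+1}/8\qquad(i\ge0).
$$
In particular, $\hat t=-e_0<0$.

*Step 4: efficiency and failure of KKT.* For $j\in Z_i$ we have $q_j(t,s)=\operatorname{dist}(t+\sigma_is,2\eta_i\mathbb Z)$. By (5.4), for $0\le r\le\eta_i/4$,
$$
\max_{j\in Z_i}\big[R(j,\hat s)+q_j(\hat t+r,\hat s)\big]=F_i(\hat s)+D_i(\hat s)+r-e_i=\hat y+r-e_i. \tag{5.5}
$$
Taking $r=0$ shows that $\hat x=(\hat t,\hat s,\hat y)$ is feasible and that $J_b(\hat x)\subseteq Z_\infty$.

For $\eta_{i+1}/4\le r\le\eta_i/4$ with $i\ge1$, (5.5) gives $\Gamma(\hat t+r,\hat s)\ge\hat y+r/2$. For $r\ge\eta_1/4$, the term $t_+$ gives the same inequality. Also $\Gamma(t,\hat s)\ge\hat y$ for all $t$. Every feasible point therefore satisfies
$$
y-\hat y\ge\tfrac12(t-\hat t)_+-2|s-\hat s|.
$$
Consequently,
$$
\max_{i=1,2}\big(f_i(x)-f_i(\hat x)\big)=(y-\hat y)-\tfrac14(t-\hat t)+3|s-\hat s|\ge\tfrac14|t-\hat t|+|s-\hat s|.
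$$
This is positive if $(t,s)\ne(\hat t,\hat s)$. If $(t,s)=(\hat t,\hat s)$ and $x\neq\hat x$, it equals $y-\hat y>0$.

Finally, each active constraint equals $a_j(s)-y$ near $\hat x$, so all its subgradients have zero $t$-component. Both objective gradients have $t$-component $-1/4$. Thus $\hat x$ is not a KKT point. □

**Remark 5.4.** For the family in Theorem 5.1, the bad right-hand sides form a meager set, by Theorem 4.1, which is not Haar null. Every single locally Lipschitz objective on the same feasible sets obeys the KKT rule for almost every $b$, by Theorem 3.3. The last paragraph of the proof also shows that taking the closure of the cone of active subgradients does not restore the rule.
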